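# APPROXIMABILITY OF A SEARCH FOR THE BEST HYPOTHESIS UNDER MONOTONE AND SMOOTH QUALITY FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

UDC 519.17:510.52

The search for a best JSM-hypothesis (maximal complete bipartite subgraph) is studied when objects and attributes fall into a fixed number of classes, and quality is a function of the fractions of these classes covered by the hypothesis. Assuming the Small Set Expansion Hypothesis and P ≠ NP, one polynomial algorithm attains the best possible approximation ratio for every continuous, nonnegative, nondecreasing functional. A formula for this ratio is given. Under the same assumptions, two differential conditions characterize the smooth functionals, monotone or not, that can be maximized in polynomial time within every fixed additive error. For polynomials with rational coefficients, exact maximization is classified as polynomial or NP-hard. All algorithmic results are unconditional.

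---

A pattern obtained as the common part of several objects is judged by two competing quantities: the number $h$ of its attributes and the number $l$ of objects supporting it. Kuznetsov [1] identified these patterns, the hypotheses of the JSM-method, with maximal complete bipartite subgraphs, and proved that counting them is #P-complete. Since they can be exponentially numerous, he asked how to find only the good ones, as measured by a quality functional. The functionals $h$, $l$, and $h+l$ considered there can be maximized in polynomial time, the last by König's theorem.

Further size constraints, and negative examples, are treated in [2, 3]. Maximizing $hl$ is NP-hard [4]. Manurangsi [5] showed that $hl$ and $\min(h,l)$ are NP-hard to approximate within any constant factor under the Small Set Expansion Hypothesis (SSEH) of [6]. On the positive side, quasiconvex functionals can be maximized by listing the vertices of a projected polytope [7, 8]. These results leave open how good a hypothesis can be found for a general functional.

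We answer two forms of this question. First, assuming SSEH and P ≠ NP, we determine the best approximation ratio for every continuous, nonnegative, nondecreasing functional. As in Raghavendra's theorem on constraint satisfaction [9], one algorithm is optimal for the whole family.

Secondly, under the same assumptions, we determine which smooth functionals admit an arbitrarily small additive error. Monotonicity is not required here, so we also cover minimization, penalties for negative examples, and closeness to a prescribed value. The maximality of a hypothesis then becomes a real constraint, and a different algorithm is needed.

Let $G$ be a bipartite graph on $n$ vertices, whose parts consist of *objects* and *attributes*. Vertices with equal neighborhoods are allowed. Each part is divided into nonempty classes, and the total number $d$ of classes is fixed. A vertex in a class of size $N$ has *mass* $1/N$, and $\mu(X)$ denotes the mass of a vertex set $X$. The *profile* $\pi(X)\in[0,1]^d$ lists the masses of $X$ in the individual classes. For $d=2$ we write it as $(h,l)$. Inequalities between vectors, and addition of a scalar to a vector, are understood coordinatewise.

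A *biclique* is a vertex set in which every object is adjacent to every attribute. A *concept* of a vertex set $W$ is a biclique that is inclusion-maximal in $W$. A *hypothesis* is a concept of the whole graph with at least two objects and at least one attribute. For a fixed functional $f\colon[0,1]^d\to\mathbb R$, write $f(X)=f(\pi(X))$.

**Problem.** Given a graph that has a hypothesis, find a hypothesis $X$ maximizing $f(X)$.

Our algorithms construct lists of hypotheses without consulting $f$. To select the best member of a list, we assume that values of $f$ at rational points can be compared in polynomial time.

Write $X\preceq Y$ if every object of $X$ belongs to $Y$ and every attribute of $Y$ belongs to $X$. Let $K$ be the cone of vectors with nonnegative object coordinates and nonpositive attribute coordinates. For vectors, $x\preceq y$ means $y-x\in K$. Bicliques form a lattice under $\preceq$: the join unites the objects and intersects the attributes, and the meet does the opposite. Hence

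$$\pi(X\vee Y)+\pi(X\wedge Y)=\pi(X)+\pi(Y).\tag{1}$$

For two concepts of $W$, either inclusion in the definition of $\preceq$ implies the other. There is a least concept $W_{\min}$, containing all attributes of $W$, and a greatest concept $W_{\max}$, containing all objects. Given a concept $X$ and an object $g\in W$, form $X+g$ by keeping the attributes of $X$ adjacent to $g$ and taking all their common neighbors in $W$. This is the least concept above $X$ that contains $g$. For an attribute $m$, the concept $X+m\preceq X$ is defined symmetrically.

For a biclique $S$, let $W(S)$ consist of the vertices $v$ for which $S\cup\{v\}$ is a biclique. The concepts of $W(S)$ are exactly the concepts of $G$ containing $S$. A *seed* is a biclique consisting of two objects and one attribute. Thus the hypotheses are the concepts of the sets $W(S)$, where $S$ ranges over the seeds.

Call a biclique $X\subseteq W$ *proper* if $W_{\min}\preceq X\preceq W_{\max}$. This means that it contains every vertex of $W$ adjacent to the whole opposite part of $W$. Let $\Pi(W)$ be the convex hull of the profiles of proper bicliques. Part (b) of the following lemma is a case of the method of [7, 8]. Part (c) uses the pulling construction for triangulations [10].

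**Lemma 1.**

(a) The proper bicliques with profiles in a given nonempty face of $\Pi(W)$ have a least and a greatest member. The profiles of these two members are vertices of $\Pi(W)$.

(b) In polynomial time one can construct a list $\Lambda(W)$ of concepts of $W$, including $W_{\min}$ and $W_{\max}$, such that every proper biclique whose profile is a vertex of $\Pi(W)$ is contained in a member of the list.

(c) Every point of $\Pi(W)$ is a convex combination of at most $d+1$ vertices that form a $\preceq$-chain.

*Proof.* By (1), the proper bicliques maximizing a linear function of the profile form a sublattice. The profiles of its least and greatest members are the least and greatest points of the corresponding face, and so are extreme points. This proves (a). It also shows that each vertex is the profile of only one proper biclique.

For (b), replace masses by integer counts. For a vertex $z$, the inequalities $c\cdot(z-z')\ge1$, taken over all other count vectors $z'$, have a solution. By Cramer's rule, $z$ is therefore the unique maximizer of an integer vector $c$ with $|c_i|\le d!\,n^d$. Try all such vectors. Each gives a maximum-weight independent set problem in the bipartite complement, which is solved by a minimum cut. Extend each resulting biclique to a concept.

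For (c), use induction on the dimension of a face containing the point $p$. Let $v_0$ be the least point of this face. If $p\ne v_0$, the ray from $v_0$ through $p$ leaves the face at a point of a smaller face. Represent that point by a chain of vertices of the smaller face, and put $v_0$ at the beginning. ∎

Let $\Lambda$ be the union of the lists $\Lambda(W(S))$ over all seeds.

**Definition.** The *chain envelope* of a continuous functional $f$ is

$$f^\flat(p)=\min\Big\{\max_i f(v_i):\ v_0\preceq\dots\preceq v_d\text{ in }[0,1]^d,\quad p\in\operatorname{conv}(v_0,\dots,v_d)\Big\}.$$

**Theorem 2.** For every continuous nondecreasing $f$ and every hypothesis $X$, some $Y\in\Lambda$ satisfies $f(Y)\ge f^\flat(\pi(X))$.

*Proof.* Choose a seed in $X$ and apply Lemma 1(c) to $\pi(X)$. Some vertex $v$ of the resulting chain has $f(v)\ge f^\flat(\pi(X))$. By Lemma 1(b), some $Y\in\Lambda$ has $\pi(Y)\ge v$. ∎

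We next show that this guarantee is optimal at every profile. SSEH enters only through the following result of Manurangsi [5, Lemma 9].

*Under SSEH, for every $\beta>0$ it is NP-hard to distinguish, among bipartite graphs with $\nu$ vertices in each part, those containing $K_{(1/2-\beta)\nu,(1/2-\beta)\nu}$ from those containing no $K_{\beta\nu,\beta\nu}$.*

This concerns the midpoint of a chain of two points. We extend it to every convex combination of an arbitrary chain.

**Lemma 3.** Assume SSEH. Fix a rational chain $v_0\preceq\dots\preceq v_r$ in $(0,1)^d$, a point $p$ of its convex hull, and $\varepsilon>0$. It is NP-hard to distinguish the following cases:

1. Some hypothesis has $\pi(X)\ge p-\varepsilon$.
2. Every hypothesis has $\pi(X)\le v_s+\varepsilon$ for some $s$.

This holds even when all classes have equal size and all hypotheses satisfy $v_0\preceq\pi(X)\preceq v_r$.

*Proof.* Choose $t$ and $\beta$ with $2^{-t}+t\beta\le\varepsilon$. Take an instance of the quoted problem with parts $L,R$, where we may assume $\nu\ge1/\beta$. Call tuples $x\in L^t$ and $y\in R^t$ *linked* if $x_i$ is adjacent to $y_i$ for at least one $i$.

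Let $N$ be $\nu^t$ times a common denominator of the coordinates of the chain. Every class will have $N$ vertices, of three kinds.

- The *core* has the object masses of $v_0$ and the attribute masses of $v_r$.
- For $1\le s\le r$, *block* $s$ has mass $|(v_s-v_{s-1})_i|$ in class $i$. This portion consists of complete copies of $L^t$ in an object class and of $R^t$ in an attribute class.
- The remaining vertices are isolated.

Core vertices are adjacent to all opposite vertices of the core and the blocks. An object of block $s$ is adjacent to an attribute of block $s'$ exactly when $s<s'$ or their tuples are linked. Every hypothesis contains the core and avoids the isolated vertices, which gives the last assertion of the lemma.

Suppose that the original graph has the large biclique. Shrink its parts $L_0,R_0$ to densities within $\beta$ of $1/2$, and put

$$\xi(x)=\sum_{i:\,x_i\notin L_0}2^{-i},\qquad \zeta(y)=\sum_{i:\,y_i\in R_0}2^{-i}.$$

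If $\xi(x)<\zeta(y)$, some binary digit is $0$ in $\xi(x)$ and $1$ in $\zeta(y)$, so the tuples are linked. For a random tuple, the string of digits is within total variation distance $t\beta$ of uniform. Hence, for $0\le\theta\le1$, the sets $\{\xi<\theta\}$ and $\{\zeta\ge\theta\}$ have densities at least $\theta-\varepsilon$ and $1-\theta-\varepsilon$.

Write $p=v_0+\sum_s\theta_s(v_s-v_{s-1})$ with $1\ge\theta_1\ge\dots\ge\theta_r\ge0$. Take the core and, from block $s$, the objects with $\xi<\theta_s$ and the attributes with $\zeta\ge\theta_s$. This is a biclique, because $s\ge s'$ implies $\theta_s\le\theta_{s'}$. Its profile is at least $p-\varepsilon$, and it extends to a hypothesis.

Now suppose that the original graph has no $K_{\beta\nu,\beta\nu}$. We claim that any subsets of $L^t$ and $R^t$ of densities at least $t\beta$ contain an unlinked pair. For $t=1$ this is the assumption. For $t>1$, in each subset at least a $\beta$ fraction of the first coordinates have fibers of density at least $(t-1)\beta$. Choose a nonadjacent pair of such coordinates and apply induction to their fibers.

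Given a hypothesis $X$, let $s$ be the last block in which the objects of $X$ represent at least a $t\beta$ fraction of $L^t$. Put $s=0$ if there is no such block. By the claim, in each block $s'\le s$ the attributes of $X$ represent less than a $t\beta$ fraction of $R^t$. Therefore $\pi(X)\le v_s+t\beta$. ∎

**Theorem 4.** Assume SSEH. Let $f$ be continuous and nondecreasing, let $p\in[0,1]^d$, and let $0<2\varepsilon<f(p)-f^\flat(p)$. It is NP-hard to distinguish graphs with optimum at least $f(p)-\varepsilon$ from graphs with optimum at most $f^\flat(p)+\varepsilon$.

*Proof.* Take a chain attaining $f^\flat(p)$. Round all its coordinates by one nondecreasing map to nearby rationals in $(0,1)$. The result is still a chain, and its convex hull contains a point near $p$. Apply Lemma 3 with a sufficiently small error, and use the monotonicity and uniform continuity of $f$. ∎

**Corollary.** Let $f$ be continuous, nonnegative, nondecreasing, and not identically zero. The best member of $\Lambda$ attains the approximation ratio

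$$\rho(f)=\inf_{p:\,f(p)>0}\frac{f^\flat(p)}{f(p)}.$$

Under SSEH, attaining any larger constant ratio is NP-hard.

For homogeneous functionals, the corollary also holds with absolute counts in place of masses. Indeed, adding isolated vertices equalizes the class sizes without changing the hypotheses.

**Definition.** Let $F(x,y)$ be the maximum of $f$ on the segment $[x,y]$. A *peak* is a segment with $x\preceq y$ and $F(x,y)>\max(f(x),f(y))$. Its *height* is $F(x,y)$. We write $F(X,Y)$ for $F(\pi(X),\pi(Y))$.

If a function has no peak, induction on the length of a chain shows that its maximum on the convex hull of the chain is attained at a member of the chain. Thus $f^\flat=f$ exactly when $f$ has no peak.

**Example.** For $f=h^r+l^r$ with $0<r\le1$, we have $\rho(f)=2^{r-1}$. The minorant $(h+l)^r$ has no peak, so $f^\flat\ge(h+l)^r\ge2^{r-1}f$. Equality holds at the midpoint of $(1,0)$ and $(0,1)$. With two classes of objects, the functional $h+l_1l_2$ is not quasiconvex. It is, however, convex along every direction in $K$, so $\Lambda$ contains its exact optimum.

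We now drop monotonicity. From here on, $f$ is *smooth*, meaning infinitely differentiable in a neighborhood of the cube. Constants in $O(\cdot)$ depend only on $f$ and $d$. Consider two conditions, each imposed at every $p\in(0,1)^d$, with $c=\nabla f(p)$.

**(I)** Either $c\ge0$, or $c\in K$, or $c\in-K$.

**(II)** If $c\ne0$, $u\in\operatorname{int}K$, and $c\cdot u=0$, then $u^{\mathsf T}\nabla^2f(p)\,u\ge0$.

Let $C$ be the set of values of $f$ at its critical points in the closed cube. This set is compact and, by Sard's theorem, contains no interval. The next lemma adapts the second-order test for quasiconvexity [11].

**Lemma 5.** Under (II), the height of every peak belongs to $C$.

*Proof.* Peaks survive small perturbations, and $C$ is closed. We may therefore assume that the segment lies in the open cube and has direction $u\in\operatorname{int}K$. Let $p$ be its last maximum point, and suppose that $c=\nabla f(p)\ne0$. Since $c\cdot u=0$, the implicit function theorem gives, for small $s$,

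$$f(p+su+\varphi(s)c)=f(p),\qquad\varphi(0)=\varphi'(0)=0.$$

The tangent $w=u+\varphi'(s)c$ lies in $\operatorname{int}K$ and is orthogonal to the gradient. Differentiating twice gives $w^{\mathsf T}(\nabla^2f)w+\varphi''\,\nabla f\cdot c=0$. By (II), $\varphi''\le0$, so $\varphi\le0$ near zero. As $f$ increases in direction $c$ near $p$, we get $f(p+su)\ge f(p)$ for small $s$. This contradicts the choice of $p$. ∎

The following lemma reduces part of the problem to the monotone case.

**Lemma 6.** Assume (I) and (II).

(a) If $x_0\preceq\dots\preceq x_r$, then $F(x_0,x_r)\le\max_iF(x_{i-1},x_i)$.

(b) For $x\preceq y$, the function $\Phi(q)=\max(F(x,q),F(q,y))$ on the box $x\preceq q\preceq y$ is at least $f$, has no peak, and is nondecreasing.

(c) For every concept $X$ of a set $W$, some $Y\in\Lambda(W)$ satisfies
$$f(X)\le\max\big(F(W_{\min},Y),F(Y,W_{\max})\big).$$

*Proof.* Let a segment move continuously, with its ends remaining comparable and inside $\{f\le k\}$. If it initially lies in $\{f\le k\}$, then it always does. Otherwise its maximum would run through an interval of peak heights, contrary to Lemma 5.

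For (a) with $r=2$, fix one end at $x_0$ and move the other from $x_1$ to $x_2$. The general case follows by induction.

In (b), the inequality $\Phi\ge f$ is immediate. Let $q\preceq q'$ lie in the box, and put $k=\max(\Phi(q),\Phi(q'))$. Move the two ends of a segment from $x$ to $q$ and $q'$, each at constant speed. This shows that $f\le k$ on the triangle $xqq'$. The same holds on the triangle $yqq'$. Hence $\Phi\le k$ on $[q,q']$, and $\Phi$ has no peak.

Suppose that $p\le q$ but $\Phi(p)>\Phi(q)$. By perturbing all four points, we may assume that the box lies in the open cube, that $p,q$ lie in its interior, and that all coordinates of $q-p$ are positive. Choose $k\notin C$ strictly between $\Phi(q)$ and $\Phi(p)$. Let $z$ be the first point with $\Phi(z)=k$ on the segment from $q$ to $p$. Since $f(x),f(y)<k$ and $k$ is not a peak height, we have $f(z)=k$. Thus $c=\nabla f(z)\ne0$.

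On the three segments from $z$ to $q$, $y$, and $x$ we have $f\le k$. Therefore

$$c\cdot(q-z)\le0,\qquad c\cdot(y-z)\le0,\qquad c\cdot(x-z)\le0.$$

These directions lie in the interiors of the nonnegative orthant, of $K$, and of $-K$, respectively. The inequalities exclude all three alternatives in (I), a contradiction.

For (c), take $x=\pi(W_{\min})$ and $y=\pi(W_{\max})$. The box contains $\Pi(W)$. Since $\Phi$ has no peak, Lemma 1(c) gives a vertex $v$ with $\Phi(v)\ge\Phi(\pi(X))\ge f(X)$. Now use Lemma 1(b) and the monotonicity of $\Phi$. ∎

Part (c) finds a good point on a segment, but that point may be far from every profile. Part (a) lets us replace it by an actual concept when short steps are available. If consecutive members of a chain from $Y$ to $Y'$ differ by mass at most $\tau$, then some member $Z$ satisfies

$$f(Z)\ge F(Y,Y')-O(\tau).\tag{2}$$

To control the steps, define the *defect* of $v$ in $W$ as the mass of the vertices in the opposite part of $W$ that are not adjacent to $v$. Let $W^\tau$ consist of the vertices of $W$ with defect at most $\tau$.

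**Lemma 7.** Let $Z\prec Z'$ be consecutive members of a maximal chain of concepts of $W$. Then $\mu(Z\setminus Z')$ is at most the defect of any object of $Z'\setminus Z$. Likewise, $\mu(Z'\setminus Z)$ is at most the defect of any attribute of $Z\setminus Z'$.

*Proof.* Both differences are nonempty. For an object $g\in Z'\setminus Z$ we have $Z\prec Z+g\preceq Z'$, so $Z'=Z+g$. Thus $Z\setminus Z'$ consists of nonneighbors of $g$. The second assertion is symmetric. ∎

The next algorithm branches on vertices of large defect, as in the container method [12]. The difficulty is that we cannot simply discard the vertices not chosen: restoring maximality may bring them back and lower $f$. We show that if they have substantial mass in both parts, one of them belongs to a nearly best hypothesis.

**Theorem 8.** For every fixed rational $\delta\in(0,1)$, a list $\Lambda_\delta$ of hypotheses can be constructed in time $n^{O(\delta^{-4})}$ with the following property. If a smooth $f$ satisfies (I) and (II), and $\varepsilon>0$, then for some $\delta=\delta(f,\varepsilon)$ the list always contains a hypothesis within $\varepsilon$ of the optimum.

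*Proof.* Put $\gamma=\delta^2$ and $\eta=\delta^4$. Call a biclique *reachable* if it can be obtained from a seed by repeatedly adding to the current $S$ a vertex of defect greater than $\eta$ in $W(S)$. Each addition reduces $\mu(W(S))$ by more than $\eta$, so there are at most $d/\eta$ additions.

For every reachable $S$, put $W=W(S)$ and treat both $W'=W^\eta$ and $W'=W^\delta$ as follows. Through each member of $\Lambda(W')$, construct one maximal chain of concepts of $W'$. Extend every member of the chain to a concept of $W$, and place it in $\Lambda_\delta$. Such an extension adds only vertices of $W\setminus W'$. The chains can be constructed in polynomial time, since an immediate successor of $Z$ has the form $Z+g$. This gives the stated time bound.

For the analysis, compose $f$ with a slight contraction toward the center of the cube. This changes its values arbitrarily little. We may thus assume that Lemmas 5 and 6 hold on a larger cube containing $[0,1]^d$ in its interior.

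Since $C$ is compact and nowhere dense, there is $\sigma>0$ such that every interval of length $\varepsilon$ contains a closed interval of length $\sigma$ disjoint from $C$. Choose $\delta$ sufficiently small compared with $\sigma$. Suppose that the list misses the optimum by more than $\varepsilon$. Then there is an interval $[k_0,k_1]$ of length $\sigma$, disjoint from $C$, such that all listed values are at most $k_0$ and the optimum exceeds $k_1$.

Among the sets $W(S)$ with $S$ reachable that have a concept of value above $k_0$, choose a set $W$ of least mass. Let $X$ be its best concept, and put $H=W\setminus W^\eta$. By the choice of $W$,

$$\text{every concept of }W\text{ that meets }H\text{ has value at most }k_0.\tag{3}$$

In particular, $X\subseteq W^\eta$, so $X$ is also a concept of $W^\eta$ and of $W^\delta$.

*Step 1: $f(X)\ge k_1-O(\eta)$.* We may assume $f(X)<k_1$, so that $c=\nabla f(\pi(X))\ne0$.

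Let $Y\succeq X$ be a concept of $W^\eta$. Every attribute of $W$ adjacent to all objects of $Y$ lies in $X$, hence in $W^\eta$, and hence in $Y$. Therefore $Y$ has a unique extension $\widehat Y$ to a concept of $W$. It has the same attributes as $Y$, and $\widehat Y\succeq X$. The symmetric statement holds for $Y\preceq X$. We claim that some concept $Y$ of $W^\eta$, comparable with $X$, satisfies

$$F(X,\widehat Y)\ge k_1.\tag{4}$$

Suppose first that $c\ge0$ and that some biclique of $W^\eta$ has a larger value of $c\cdot\pi$ than $X$. By (1), so does its join or its meet with $X$. Extend that join or meet to a concept $Y$ of $W^\eta$. Then $Y$ is comparable with $X$, and $c\cdot\pi(\widehat Y)>c\cdot\pi(X)$. Thus $f$ initially increases along the segment from $\pi(X)$ to $\pi(\widehat Y)$, while $f(\widehat Y)\le f(X)$. This is a peak of height above $k_0$, and Lemma 5 gives (4).

Otherwise, by (I), either $c\in K\cup(-K)$, or $c\ge0$ and $X$ maximizes $c\cdot\pi$ over the bicliques of $W^\eta$. Exchanging the roles of objects and attributes if necessary, assume $c\notin-K$. Then some $u\in K$ has $c\cdot u>0$.

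There is a concept $Y\in\Lambda(W^\eta)$ with $Y\succeq X$ and $c\cdot\pi(\widehat Y)\ge c\cdot\pi(X)$. If $c\in K$, take the greatest concept. In the remaining case, take a member of the list containing the greatest proper maximizer of $c\cdot\pi$; it exists by Lemma 1(a,b). Since $\widehat Y\in\Lambda_\delta$, we have $f(\widehat Y)\le k_0<f(X)$. For small $s>0$, the segment from $\pi(X)$ to $\pi(\widehat Y)+su$ is therefore a peak of height above $k_0$, and hence above $k_1$. Letting $s\to0$ proves (4).

By symmetry, suppose that $Y\succeq X$ in (4). Take a maximal chain from $X$ to $Y$ in $W^\eta$ and extend its members to $W$. Their attributes do not change, so by Lemma 7 each step changes attribute mass at most $\eta$. Refine this chain to a maximal chain from $X$ to $\widehat Y$ in $W$. Every attribute removed along it belongs to $X$, and so has defect at most $\eta$ in $W$. By Lemma 7, each step also changes object mass at most $\eta$. Now (2) and (4) give a concept of $W$ with value at least $k_1-O(\eta)$. Since $X$ is best, Step 1 follows.

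*Step 2: each part of $H$ has mass at least $\gamma$.* Suppose that one part has smaller mass. Summing over that part of $W$ shows that the total of $\mu(g)\mu(m)$ over all nonadjacent object–attribute pairs in $W$ is at most $d(\gamma+\eta)$. Hence $\mu(W\setminus W^\delta)=O(\gamma/\delta)=O(\delta)$.

Apply Lemma 6(c), Lemma 7, and (2) in $W^\delta$. One of the chains constructed there has a member of value at least $f(X)-O(\delta)$. By Step 1, its extension to $W$ has value at least $k_1-O(\delta)>k_0$. This extension is listed, a contradiction.

*Step 3: some concept meeting $H$ has value at least $f(X)-O(\gamma)$.* For $v\in H$, let $D(v)$ be the set of its nonneighbors in the opposite part of $X$. This set is nonempty because $X$ is maximal. Vertices with the same $D(v)$ have a common nonneighbor in $X$, so their total mass is at most $\eta$.

Group the objects of $H$ by $D(v)$, and order the groups by nondecreasing $|D(v)|$. Let $H_1$ be the shortest initial union of groups with mass at least $\gamma$. Then $\mu(H_1)\le2\gamma$. Moreover, if $g\in H_1$ and an object $g'\in H$ has $D(g')\subseteq D(g)$, then $g'\in H_1$.

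The total of $\mu(g)\mu(m)$ over nonadjacent pairs with $g\in H_1$ and $m\in W^\eta$ is at most $d\eta$. We can therefore choose $g\in H_1$ whose nonneighbors among the attributes of $W^\eta$ have mass at most $d\eta/\gamma=d\gamma$. Define a set $H_2$ of attributes, and choose $m\in H_2$, in the same way.

Put $J=(X+m)\cup(X+g)$. Since these two concepts are comparable, $J=W\big((X+m)\cap(X+g)\big)$, so every concept of $J$ is a concept of $W$. An object $g'\in J\cap H$ satisfies $D(g')\subseteq D(g)$, and similarly for attributes. Hence $J\cap H\subseteq H_1\cup H_2$. The set

$$J'=(J\setminus H)\cup\{g,m\}$$

contains $X$ and differs from $J$ by mass at most $4\gamma$. All defects in $J'$ are $O(\gamma)$; for $g$ and $m$ we also use $\mu(g),\mu(m)\le\eta$.

Working now in $J'$, form

$$Z_0=X+m,\qquad Z_3=X+g,\qquad Z_2=Z_0+g,\qquad Z_1=Z_2+m.$$

Then $Z_0\preceq Z_1\preceq Z_2\preceq Z_3$ and $Z_0\preceq X\preceq Z_3$. The attributes of $Z_1\setminus Z_2$ lie in $Z_0\setminus Z_2$, so they are nonneighbors of $g$. The objects of $Z_2\setminus Z_1$ are nonneighbors of $m$. Likewise, $X\setminus Z_2$ consists of nonneighbors of $g$ and of $m$.

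Consequently, the coordinatewise maximum $q$ of $\pi(X)$ and $\pi(Z_2)$ is within $O(\gamma)$ of both $\pi(Z_1)$ and $\pi(Z_2)$. Apply Lemma 6(b) to the box between $\pi(Z_0)$ and $\pi(Z_3)$:

$$f(X)\le\Phi(\pi(X))\le\Phi(q)\le\max\big(F(Z_0,Z_1),F(Z_2,Z_3)\big)+O(\gamma).$$

Every concept between $Z_0$ and $Z_1$ contains $m$, and every concept between $Z_2$ and $Z_3$ contains $g$. By Lemma 7 and (2), one of these concepts has value at least $f(X)-O(\gamma)$. Extending it to $J$ changes its value by $O(\gamma)$, which proves Step 3.

By Step 1, the concept obtained has value at least $k_1-O(\gamma)>k_0$. This contradicts (3). ∎

Both conditions of Theorem 8 are necessary, in the following sense.

**Theorem 9.** Let $f$ be smooth. If (I) fails, then for some $\varepsilon>0$ it is NP-hard to find a hypothesis within $\varepsilon$ of the optimum. Under SSEH, the same holds if (II) fails.

*Proof.* If (I) fails, it fails at a rational interior point $p$. The gradient $c$ there has a negative coordinate $c_j$. Our construction is symmetric in the two parts, so assume that $j$ is an object class. Since $c\notin-K$, there is an integer vector $u\in\operatorname{int}K$ with $c\cdot u>0$. Choose an integer $T$ with $T|c_j|\ge c\cdot u$.

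For some $\beta>0$, it is NP-hard to estimate the independence number $\alpha$ of a cubic graph on $\nu$ vertices within $\beta\nu$ [13]. For each vertex of such a graph, create a *cell* with $|u_i|$ vertices of every class $i$. For each edge, create $T$ objects of class $j$. Join all objects to all attributes, with two exceptions: pairs within one cell, and pairs formed by an edge object and an attribute in the cell of one of its ends.

The concepts correspond to vertex subsets $I$ of the cubic graph. Cells in $I$ contribute their objects, the other cells contribute their attributes, and the $e(I)$ edges inside $I$ contribute their objects.

Add a core and isolated vertices as in Lemma 3, so that every class has size $M\nu$ and $I=\varnothing$ has profile $p$. Here $M$ is a large constant divisible by the denominators of $p$. By Taylor's formula, the hypothesis corresponding to $I$ has value

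$$f(p)+\frac{(c\cdot u)|I|-T|c_j|\,e(I)}{M\nu}+O(M^{-2}).$$

The maximum of the numerator is $(c\cdot u)\alpha$. A hypothesis within $M^{-2}$ of the optimum therefore yields a set $I$ with $\alpha-O(\nu/M)\le|I|-e(I)\le\alpha$. For large $M$, this proves the first assertion.

Now suppose that (I) holds and that (II) fails at $p$ in direction $u$. A nonzero vector orthogonal to $u\in\operatorname{int}K$ lies outside the closed set $K\cup(-K)$. By (I), the gradient is therefore nonnegative throughout a small cube around $p$, and $f$ is nondecreasing there. For small $s>0$, we have $f(p\pm su)<f(p)$. Thus the interior of this small cube contains a peak with rational ends. Apply Lemma 3 to these ends and a maximum point between them. All profiles stay in the small cube, so monotonicity gives a constant gap between the two cases. ∎

It remains to separate exact from approximate solvability. The reduction below uses the standard encoding of cliques by weighted order ideals [14]. A related reduction for bipartite graphs appears in [15].

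**Theorem 10.** Let $f$ be a polynomial with rational coefficients. If $f$ satisfies (I) and has no peak, then $\Lambda$ contains a best hypothesis. Otherwise, finding a best hypothesis is NP-hard.

*Proof.* A failure of (II) produces a peak. In the first case, therefore, Lemma 6(c) applies. Each maximum $F$ in it is attained at an end of its segment, and these ends belong to the list.

If (I) fails, use Theorem 9. Suppose now that $f$ has a peak. We may take its ends to be rational and interior, and its direction to be an integer vector $u\in\operatorname{int}K$. On this segment $f$ is a nonconstant polynomial. Near an interior maximum $p^*$, it is strictly increasing before $p^*$ and strictly decreasing afterward.

Take an instance of the $k$-clique problem with at least $k$ vertices and with $e\ge\binom k2$ edges. Give each vertex weight $e+1$ and each edge weight $1$, and let $t$ be the total weight. An *ideal* is a set of vertices and edges that contains both ends of each of its edges. An ideal of weight $w_0=k(e+1)+\binom k2$ exists exactly when there is a $k$-clique.

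Let $x$ be an end of the peak, and put $N=Mt$, where $M$ is a large constant divisible by the denominators of $x$. Of the two points of $x+\mathbb Zu/N$ surrounding $p^*$, let $p$ have the larger value. Then

$$f(p+2ju/N)<f(p)\qquad\text{for all integers }j\text{ with }0<|j|\le t.$$

For each vertex or edge of weight $w$, create a cell with $2w|u_i|$ vertices of class $i$. An object of cell $a$ is nonadjacent to an attribute of cell $b$ exactly when $b=a$ or $b$ is an end of $a$. The concepts correspond to ideals: the cells of the ideal contribute their objects, and the other cells contribute their attributes.

Add a core and isolated vertices so that all classes have size $N$ and an ideal of weight $w$ has profile $p+2(w-w_0)u/N$. The optimum equals $f(p)$ exactly when there is a $k$-clique. ∎

**Corollary.** Every polynomial functional with rational coefficients belongs to exactly one of three classes.

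1. Condition (I) holds and there is no peak. A best hypothesis can be found in polynomial time.
2. Conditions (I) and (II) hold and there is a peak. Finding a best hypothesis is NP-hard, but every fixed additive error is attainable in polynomial time.
3. One of the two conditions fails. Some fixed additive error is NP-hard to attain. Here SSEH is assumed when only (II) fails.

The three problems of [1] ask for a large, a small, or a prescribed value of a functional. They correspond to maximizing $f$, $-f$, and $-(f-k)^2$. The first class contains $\pm h$, $\pm l$, and $h+l$. The second contains $-(h-k)^2$ for rational $0<k<1$, and also $-(h-l)^2$, which asks for the most nearly balanced hypothesis. The third contains $-(h+l)$, $l_1-l_2$, and $-(h+l-k)^2$ for rational $0<k<2$, all of which violate (I). Thus the two exact-value problems proved NP-complete in [1] differ in approximability: a prescribed $h$ can be approached with arbitrarily small excess error, whereas a prescribed $h+l$ cannot, unless P = NP.

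We have not determined the best attainable error for nonmonotone functionals of the third class, or whether SSEH can be removed from the lower bounds.

## REFERENCES

1. S. O. Kuznetsov, "Interpretation on graphs and complexity characteristics of a search for specific patterns," Nauchno-Tekhnicheskaya Informatsiya, Ser. 2, vol. 23, no. 1, pp. 23–27, 1989.
2. S. O. Kuznetsov, "On computing the size of a lattice and related decision problems," Order, vol. 18, pp. 313–321, 2001.
3. S. O. Kuznetsov, "Complexity of learning in concept lattices from positive and negative examples," Discrete Appl. Math., vol. 142, pp. 111–125, 2004.
4. R. Peeters, "The maximum edge biclique problem is NP-complete," Discrete Appl. Math., vol. 131, pp. 651–654, 2003.
5. P. Manurangsi, "Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the Small Set Expansion Hypothesis," arXiv:1705.03581, 2017.
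6. P. Raghavendra and D. Steurer, "Graph expansion and the unique games conjecture," Proc. 42nd ACM STOC, pp. 755–764, 2010.
7. S. Onn and U. G. Rothblum, "Convex combinatorial optimization," Discrete Comput. Geom., vol. 32, pp. 549–566, 2004.
8. Y. Berstein, J. Lee, S. Onn, and R. Weismantel, "Nonlinear optimization for matroid intersection and extensions," arXiv:0807.3907, 2008.
9. P. Raghavendra, "Optimal algorithms and inapproximability results for every CSP?" Proc. 40th ACM STOC, pp. 245–254, 2008.
10. R. P. Stanley, "Decompositions of rational convex polytopes," Ann. Discrete Math., vol. 6, pp. 333–342, 1980.
11. K. Otani, "A characterization of quasi-convex functions," J. Econom. Theory, vol. 31, pp. 194–196, 1983.
12. D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," Discrete Math., vol. 41, pp. 167–172, 1982.
13. P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," Theoret. Comput. Sci., vol. 237, pp. 123–134, 2000.
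14. D. S. Johnson and K. A. Niemi, "On knapsacks, partitions, and a new dynamic programming technique for trees," Math. Oper. Res., vol. 8, pp. 1–14, 1983.
15. J. Chen and I. A. Kanj, "Constrained minimum vertex cover in bipartite graphs: complexity and parameterized algorithms," J. Comput. System Sci., vol. 67, pp. 833–847, 2003.
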